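# Robust estimation of multivariate nonlinear systems over digital channels: a sharp bound between topological and restoration entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study remote estimation of a $C^\infty$ plant of any dimension that evolves in a compact trapping region under a persistent disturbance with a small known bound $M$. Packets suffer a bounded unknown delay, and their payload and timing together provide a capacity $C$. Without disturbances, the topological entropy $h$ is the capacity needed to keep the error small, and the restoration entropy $H$ is the capacity needed to keep it proportional to the initial error. We prove that for $h<C<H$ the disturbed plant can be estimated with ultimate error $M^\alpha$ for every $\alpha<(C-h)/(H-h)$. For each pair $h<H$ there is a plant for which this exponent cannot be improved. We also give a four-dimensional plant whose required capacity strictly exceeds the growth rate of its distinguishable trajectories, so counting trajectories does not solve the problem. The encoding-decoding scheme is built instead by polynomial partitioning.

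## I. Introduction

An event-triggered sensor informs the controller through the bits in a packet and through the instant at which the packet is sent. For linear plants, the works [1], [2] quantify how an unknown bounded delay erodes the second resource. The work [3] extends this study to nonlinear plants. It keeps the estimation error of a scalar Lipschitz plant within a multiple of the disturbance bound, and deduces input-to-state practical stability (ISpS). The rate it guarantees is at least the Lipschitz constant, and multivariate plants are left open. The underlying question is how accurately a disturbed nonlinear plant can be followed over a given channel.

Without disturbances there are two thresholds. The error can be kept arbitrarily small when the capacity exceeds the topological entropy $h$ [4], [5]. It can be kept proportional to the initial error when the capacity exceeds the restoration entropy $H$ [6], [7]. The two differ in general [8]. For a damped pendulum, $h=0$ while $H$ is the unstable eigenvalue of the upright position. The work [9] treats exponential decay of the error, again without disturbances.

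With persistent disturbances, the works [4], [10] show that an arbitrarily small error is in general out of reach. The works [11], [12] design observers with bounded error under sufficient rate conditions, and [13], [14] obtain input-to-state stability for linear plants. We know of no bound on the order of the error that covers the whole range $h<C<H$ in every dimension.

Our first contribution is such a bound. For every $C^\infty$ plant with a compact trapping region and all small known $M$, an error $M^\alpha$ with $0<\alpha<1$ is achievable whenever
$$C>(1-\alpha)h+\alpha H .$$
No hyperbolicity is assumed, and any number of unstable directions is allowed. Our second contribution is that no better condition can be stated in terms of $h$ and $H$. Our third contribution is an example in which the required capacity is not a growth rate of trajectories. In that example the sensor must transmit information about several unstable directions before the disturbance decides which one will matter. A similar effect appears in caching [15].

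The construction combines Yomdin's theory [16], [17] with Guth's polynomial partitioning theorem [18]. We borrow the use of thickened zero sets from [19] and of partition trees from [20]. The new ingredient is a hierarchy of partitions in which the cells shrink while the resolution at which they are cut becomes coarser.

Our results concern estimation, and the controller's input does not act on the observed plant. They determine the best exponent that can be guaranteed from $h$ and $H$, but not the exponent of every individual plant. Notation and proofs are collected in the Appendix.

## II. System model

The sensor sends packets of $g$ bits at times $t_s^k$ with $t_s^{k+1}-t_s^k\ge\tau$, so the payload rate is at most $g/\tau$. Packets arrive without error at times $t_c^k\in[t_s^k,t_s^k+\gamma]$, where $0<\gamma<\tau$. Clocks are synchronized and there are no acknowledgments. The *record* of the controller consists of the reception times and payloads seen so far. Let $C>0$ solve
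$$e^{-C\gamma}+2^g e^{-C\tau}=1. \tag{1}$$
The next lemma identifies $C$ as the capacity, in nats per unit time. It is an elementary variant of arguments in [21], [22].

**Lemma 1.** (a) For every $C'<C$ and all large $T$, each successive window of length $T$ can convey one of $e^{C'T}$ messages without error.

(b) The delays can be chosen causally so that any record up to a time $s$ has at most $e^{C(T+\tau)}$ continuations up to time $s+T$.

### A. Plant dynamics

Taking the sampling period as the unit of time, we consider
$$x(k+1)=F(x(k))+w(k),\qquad |w(k)|\le M. \tag{2}$$

**Assumption 1.** The map $F$ is $C^\infty$ near a compact set $K\subset\mathbb R^n$, it satisfies $F(K)\subset\operatorname{int}K$, and $x(0)\in K$.

The controller computes an estimate $\hat x(k)$ from its record up to time $k$. The estimation error is $z=x-\hat x$.

**Definition 1.** Let $J^*(M)$ be the infimum of the numbers $J$ for which some causal deterministic policy and some $k_0$ guarantee $|z(k)|\le J$ for all $k\ge k_0$, all initial states, all disturbances and all delays. The policy may depend on $M$. The *gain exponent* is
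$$\alpha^*=\liminf_{M\to0}\frac{\ln J^*(M)}{\ln M}.$$

Let $\mathcal J_m(x)$ be the product of the singular values of $DF^m(x)$ that exceed one. For an $F$-invariant probability measure $\mu$ on $K$, let $h_\mu$ be its entropy and let
$$\chi_\mu=\inf_m\frac1m\int\ln\mathcal J_m\,d\mu$$
be the mean sum of its positive Lyapunov exponents. The topological entropy is $h=\sup_\mu h_\mu$. The restoration entropy can be written as $H=\sup_\mu\chi_\mu$ [6], [8], and we take this as its definition. Ruelle's inequality gives $h\le H$. We put
$$\mathcal P(\alpha)=\sup_\mu\big\{(1-\alpha)h_\mu+\alpha\chi_\mu\big\}\le(1-\alpha)h+\alpha H. \tag{3}$$

**Remark 1.** Sampling a smooth plant $\dot x=f(t,x,w)$ that is time-invariant or periodic in $t$ gives (2), with $M$ multiplied by a constant. Upper bounds on the error extend to the times between samples, up to a constant. Plants on manifolds are also covered: embed the manifold and compose $F$ with the projection of a thin tubular neighborhood. This changes neither $h_\mu$ nor $\chi_\mu$. •

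## III. Encoding-decoding scheme

Fix $0<\alpha<1$ and let $\beta=(1-\alpha)/\alpha$. After rescaling, $K\subset X=[0,1]^n$. Let $K_0\subset\operatorname{int}K$ be a compact neighborhood of $F(K)$. Let $e^L>1$ be a Lipschitz constant of $F$ on a neighborhood of $K$.

We write $\mathcal N_s(E)$ for the least number of cubes of side $s$ that cover $E$. For a relation $\Gamma\subset X\times X$ and a set $S\subset X$, we write $\Gamma|_S=\Gamma\cap(S\times X)$, and $\Gamma(S)$ for the projection of $\Gamma|_S$ on the second factor.

We describe the plant over a block of steps by compact semi-algebraic sets $\Gamma_\omega\subset X\times X$ and weights $\theta_\omega>0$, with finitely many indices $\omega$, such that
$$\sum_\omega\theta_\omega\le\Theta,\qquad \sum_\omega\theta_\omega^{-\beta}\,\mathcal N_\delta(\Gamma_\omega|_Q)\le\Theta'\quad\text{for every cube $Q$ of side }\delta. \tag{4}$$
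The first sum counts coarse itineraries. The second measures expansion at the scale of the disturbance.

**Lemma 2.** Let Assumption 1 hold, and let $0<\kappa<1/(3L)$ and $\eta>0$. For every small $\delta$ there are an integer $m=\kappa\ln(1/\delta)+O(1)$ and weighted sets $\Gamma_\omega$ that satisfy (4) with $\Theta^{1-\alpha}\le e^{m(\mathcal P(\alpha)+\eta)}$. Their union contains every $(x,y)\in K_0\times X$ with $|y-F^m(x)|\le\delta$. Their complexity and the constant $\Theta'$ are bounded independently of $\delta$.

The next lemma is the main step. It holds for any relation and turns the two bounds in (4) into a causal quantizer.

**Lemma 3.** Fix $\eta>0$ and $D_0$, and let $\delta$ be small in terms of $n,\alpha,\eta,D_0$. Let $\Gamma=\bigcup_\omega\Gamma_\omega$ satisfy (4), where each $\Gamma_\omega$ has complexity at most $D_0$. For every finite $X_0\subset X$ there is a family $\mathcal W$ of subsets of $X_0$ with these properties:

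1. It contains all singletons.
2. Its members have diameter at most $2\delta^\alpha$.
3. For each $S\in\mathcal W$, the set $\Gamma(S)\cap X_0$ is covered by at most $\delta^{-\eta}\,\Theta^{1-\alpha}\,\Theta'^{\,\alpha}$ members of $\mathcal W$.

The scheme works as follows. Every $m$ steps the sensor rounds the state to a point $\xi_i\in X_0$. Sensor and controller share a set $S_i\in\mathcal W$ that contains $\xi_i$. The sensor names a member $S_{i+1}$ of the cover in property 3 that contains $\xi_{i+1}$, using the timing and payload of its packets. The controller propagates a point of the latest set it has decoded.

**Theorem 1.** *Consider the plant (2) under Assumption 1 and the channel of Section II. If $0<\alpha<1$ and $C>\mathcal P(\alpha)$, then $J^*(M)\le M^\alpha$ for all sufficiently small $M$.*

Combining this with (3) gives the following, where the ratio is read as $+\infty$ if $H=h$.

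**Corollary 1.** *Under Assumption 1, if $C>h$ then*
$$\alpha^*\ge\min\Big\{1,\frac{C-h}{H-h}\Big\}. \tag{5}$$

**Remark 2.** For a pendulum with any number of links and viscous friction in every joint, all invariant measures are supported on equilibria. Hence $h=0$, and *every* positive capacity yields a power-law gain, with $\alpha^*\ge\min\{1,C/H\}$.

With light friction, the pendulum of [3] has $H\approx7.32$ nats/s. Take $g=1$, $\tau=1$ s and $\gamma=15$ ms. Then (1) gives $C\approx3.63$ nats/s, and the guaranteed exponent is about $0.5$. Counting the payload alone would guarantee about $0.095$. •

**Remark 3.** Suppose the controller drives a second plant that must track $x$. If the tracking error is input-to-state stable with respect to $z$ and $w$ with linear gains, then Theorem 1 makes it ultimately $O(M^\alpha)$. This is the step that leads from an estimation bound to ISpS in [3]. •

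## IV. Necessary conditions

The next theorem shows that both thresholds persist under disturbances and that (5) is sharp.

**Theorem 2.** *Consider the plant (2) under Assumption 1.*

*(i) If $C<h$, then $J^*(M)$ is bounded away from zero as $M\to0$.*

*(ii) If $C<H$, then $\alpha^*<1$.*

*(iii) For any numbers $0\le h<H$ there is a plant satisfying Assumption 1, with these entropies, such that for every channel with $h<C<H$,*
$$J^*(M)=M^{\frac{C-h}{H-h}+o(1)}.$$

Data-rate theorems are usually proved by counting distinguishable trajectories and transmitting an index. That method cannot give the required capacity here.

**Theorem 3.** *There are a plant with $n=4$ satisfying Assumption 1 and a constant $c$ such that, for all small $M$:*

*(i) For every initial state and every $T\ge1$, a list of at most $cT^c e^{3T/5}$ sequences approximates all trajectories of length $T$ to within $M^{1/2}$.*

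*(ii) For every channel, $J^*(M)\ge c'M^{4C/5}$, where $c'>0$ does not depend on $M$.*

Thus, at accuracy $M^{1/2}$, the number of trajectories grows at rate at most $3/5$, uniformly in the initial state and the horizon. Yet this accuracy requires $C\ge5/8$ as $M\to0$.

## V. Future work

Theorem 3 shows that a formula for the exponent of every individual plant must account for branching futures. Finding one remains open. Our scheme also needs to know $M$, and its construction is not computationally efficient. Further problems are to allow unknown disturbance bounds and to let the estimate drive the observed plant.

## Appendix

### A. Notation

Distances are in the maximum norm, cubes are axis-parallel, and $\mathbb B(y,r)$ is the closed ball. The letter $c$ denotes positive constants that do not depend on $M$, $\delta$ or the time horizon. For a set $I$ of coordinates, $x_I$ is the projection of $x$ on $\mathbb R^I$. We write $a^+=\max\{a,0\}$ and $\ell=\ln(1/M)$.

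A semi-algebraic set has *complexity* at most $D\ge2$ if it is a Boolean combination of sign conditions on at most $D$ polynomials of degree at most $D$. In Sections B and E, the constants implied by $O(\cdot)$ in exponents depend only on the dimension.

Points $x,y$ are *$(m,r)$-close* if $|F^i(x)-F^i(y)|\le r$ for $0\le i\le m$, and *$(m,r)$-separated* otherwise. The chain rule and induction give $\|D^rF^m\|\le c_r e^{rLm}$ on $K$.

### B. Preliminary results

We use four published results.

**(T1)** [23] A set defined from sets of complexity at most $D$ by a first-order formula with boundedly many variables has complexity $D^{O(1)}$ and has $D^{O(1)}$ connected components. Coordinate projections admit semi-algebraic sections with the same bounds.

**(T2)** [24] Let $Y\subset\mathbb R^d$ have dimension at most $j$ and complexity at most $D$, and let $f$ be a polynomial of degree at most $b$. Then $Y$ meets at most $D^{O(1)}b^j$ components of $\{f\ne0\}$.

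The bound in [24] is stated for real varieties. It applies because $Y$ lies in a variety of dimension at most $j$ defined in degree $D^{O(1)}$. Indeed, by (T1), each projection of $Y$ on $j+1$ coordinates lies in a hypersurface of such degree.

**(T3)** [16], [17] For every $\eta>0$ there are $r_0>0$ and $c$ with this property. For all $m$ and $x\in K$, the points that are $(m,r_0)$-close to $x$ are covered by the images of at most $ce^{\eta m}$ maps $\psi:[0,1]^n\to\mathbb R^n$ for which all $F^i\circ\psi$, $0\le i\le m$, are 1-Lipschitz.

**(T4)** [25] For every $r_0,\eta>0$ and all large $m$, every $(m,r_0)$-separated set $E\subset K$ satisfies
$$\sum_{x\in E}\mathcal J_m(x)^{1/\beta}\le\exp m\Big(\sup_\mu\{h_\mu+\chi_\mu/\beta\}+\eta\Big).$$
The supremum equals $\mathcal P(\alpha)/(1-\alpha)$.

The next lemma is Guth's argument in [18], written for arbitrary sets. Call $\mathbf f=(f_1,\dots,f_r)$ *admissible* if its entries are nonzero polynomials on $\mathbb R^q$ with $\deg f_i\le c_q2^{i/q}$, for a suitable constant $c_q$. For $\sigma\in\{\pm1\}^r$ let $O_\sigma=\{\sigma_if_i>0\text{ for all }i\}$.

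**Lemma 4.** Given finitely many bounded weighted subsets of $\mathbb R^q$, let $W_\sigma(\mathbf f)$ be the total weight of those that meet $O_\sigma$. If $\sum_\sigma W_\sigma(\mathbf f)\le W$ for all admissible $\mathbf f$, then some admissible $\mathbf f$ has $W_\sigma(\mathbf f)\le2^{-r}W$ for all $\sigma$.

*Proof.* Let $f_i$ range over a sphere of dimension $2^{i-1}$ in the space of polynomials of the allowed degree. Guth proves the following in [18]. Suppose that continuous functions $G_v$, $v\in\{0,1\}^r\setminus\{0\}$, on this product of spheres are multiplied by $(-1)^{v_i}$ when $f_i$ changes sign. Then they have a common zero.

For $\epsilon>0$, replace the indicator that a set $E$ meets $O_\sigma$ by
$$\min\Big\{1,\ \epsilon^{-1}\sup_{x\in E}\min_i\,(\sigma_if_i(x))^+\Big\}.$$
This gives continuous functions $W_\sigma^\epsilon\le W_\sigma$. At a common zero of $G_v=\sum_\sigma W^\epsilon_\sigma\prod_i\sigma_i^{v_i}$, all $W_\sigma^\epsilon$ are equal, so each is at most $2^{-r}W$.

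Let $\mathbf f$ be a limit of such zeros as $\epsilon\to0$. If $E$ meets $O_\sigma$ for this $\mathbf f$, its smoothed indicator is eventually one. ∎

**Lemma 5.** Let $f\neq0$ be a polynomial on $\mathbb R^q$ of degree at most $b\ge2$. Its zero set lies in $Z_1\cup\dots\cup Z_q$, where $Z_i$ has complexity $b^{O(1)}$ and the following property. For every $s>0$, the part of $Z_i$ above any cube of side $s$ in the coordinates other than $i$ is covered by $b^{O(1)}$ cubes of side $s$.

*Proof.* Every zero of $f$ is a regular zero of some partial derivative $\tilde f$ of $f$, possibly of order zero. Let $Z_i$ be the union over all $\tilde f$ of the sets
$$\{\tilde f=0,\ |\partial_i\tilde f|=\max_l|\partial_l\tilde f|>0\}.$$
Take one such set, restricted above the given cube. Its projection on the $i$th axis consists of $b^{O(1)}$ intervals and points.

Choose a semi-algebraic section $t\mapsto x(t)$ with $x_i(t)=t$. Differentiating $\tilde f(x(t))=0$ gives $1\le\sum_{l\ne i}|x_l'(t)|$ for all but finitely many $t$. Each $x_l$ with $l\ne i$ has $b^{O(1)}$ monotone pieces and ranges in an interval of length $s$. So the projection has total length at most $b^{O(1)}s$. ∎

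**Lemma 6.** Let $P\subset\mathbb R^d$ be compact with complexity at most $D$, and let $0<s'<s$. There are compact sets $P_j$ and $Y_j$, $0\le j\le d$, of complexity $D^{O(1)}$, with $P=\bigcup_jP_j$ and $\dim Y_j\le j$, such that every $\zeta\in P_j$ satisfies
$$\operatorname{dist}(\zeta,Y_j)\le s,\qquad \mathcal N_{s'}\big(P\cap\mathbb B(\zeta,2s)\big)\ge c^{-1}(s/s')^j.$$
The constant $c$ depends only on $d$.

*Proof.* Put $Y_d=P$ and $Y_{-1}=\emptyset$. For $j\ge1$, call a point of $Y_j$ regular if two conditions hold near it:

- The set $Y_j$ is a $j$-dimensional $C^1$ manifold.
- The coordinate $j$-plane on which its tangent space projects with the largest Jacobian is constant, with ties broken in a fixed order.

Let $Y_{j-1}$ consist of the remaining points. It is compact, has dimension at most $j-1$, and has complexity $D^{O(1)}$ by (T1).

On each component of $Y_j\setminus Y_{j-1}$, the selected projection $\pi$ is a local diffeomorphism. By Cramer's rule, its local inverses have derivatives bounded by $c$. Suppose $y\in Y_j$ and $\operatorname{dist}(y,Y_{j-1})\ge2r$. Then every segment of length $r/c$ starting at $\pi(y)$ lifts to $Y_j\cap\mathbb B(y,r)$. Hence the projection of this set contains a ball of radius $r/c$.

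Define
$$P_j=\{\zeta\in P:\operatorname{dist}(\zeta,Y_j)\le3^{-j}s,\ \operatorname{dist}(\zeta,Y_{j-1})\ge3^{1-j}s\}.$$
Each $\zeta\in P$ lies in $P_j$ for the least $j$ that satisfies the first inequality. For $j\ge1$, apply the lifting property at the point of $Y_j$ nearest to $\zeta$, with $r=3^{-j}s$. For $j=0$ the bound is trivial. ∎

### C. Proof of Lemma 1

(a) Take $\gamma<\gamma'\le\tau$. Use one idle symbol of duration $\gamma'$ and $2^g$ packet symbols of duration $\tau$, with each packet sent at the start of its symbol. The controller knows when the current symbol starts. That symbol is a packet exactly when something arrives within time $\gamma$, so decoding is error-free.

Let $C''$ solve (1) with $\gamma'$ in place of $\gamma$, and give a symbol of duration $t$ the probability $e^{-C''t}$. Stop each word when its duration first exceeds $T-\tau$. These words fit in the window, and there are at least $e^{C''(T-\tau)}$ of them. Finally, $C''\to C$ as $\gamma'\to\gamma$.

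(b) Deliver the first packet at the next multiple of $\gamma$. Deliver packet $k+1$ at the first point of $t_c^k+\tau+\gamma\mathbb Z$ that is not earlier than $t_s^{k+1}$. All delays are less than $\gamma$, and so $t_c^{k+1}\ge t_c^k+\tau$.

The record is therefore a word in symbols of durations $\gamma$ and $\tau$. The possible strings of symbols that start in $(s,s+T]$ form a prefix-free set, and each lasts at most $T+\tau$. Kraft's inequality and (1) give the bound. ∎

### D. Proof of Lemma 2

Fix a large integer $u$, and choose a multiple $m$ of $u$ with $m=\kappa\ln(1/\delta)+O(1)$. Put $G=F^{m/u}$ and $\rho=e^{-2Lm/u}$.

Consider the cubes of a grid of mesh $\rho$ that meet $K_0$. For small $\delta$ they lie in $K$. On each such cube $Q$, the Taylor polynomial $T_Q$ of $G$ of degree $r$ has error at most $ce^{-(r+1)Lm/u}$. This is at most $\delta^2$ for a fixed $r\ge3u/(L\kappa)$.

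Let $\omega=(Q_0,\dots,Q_{u-1})$ range over the sequences of cubes visited by $G$-orbits from $K_0$. Let $\Gamma_\omega$ consist of the pairs $(x_0,y)\in X^2$ for which there are $x_1,\dots,x_u$ with
$$x_i\in Q_i,\quad |x_{i+1}-T_{Q_i}(x_i)|\le\delta^2\quad(0\le i<u),\qquad |y-x_u|\le\delta.$$
These sets are compact, have bounded complexity, and contain all the required pairs. On $\Gamma_\omega$ we have $|x_i-G^i(x_0)|\le c\delta^2e^{Lm}\le\delta$.

Let $x_\omega$ maximize $\mathcal J_m$ over the first projection of $\Gamma_\omega$, and put $\theta_\omega=\mathcal J_m(x_\omega)^{1/\beta}$.

*Second bound in (4).* Let $Q$ be a cube of side $\delta$. Since $\delta e^{Lm}\le\rho$, only boundedly many $\Gamma_\omega|_Q$ are nonempty. Since $\delta^2e^{2Lm}\le\delta$, the map $F^m$ differs on $Q\cap Q_0$ from its linearization at any point of that set by at most $c\delta$. Hence $\mathcal N_\delta(\Gamma_\omega|_Q)\le c\,\mathcal J_m(x_\omega)$, and $\Theta'$ is bounded.

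*First bound in (4).* Take a small $\eta'$, and take $r_0$ from (T3). Go through the points $x_\omega$ in order of decreasing weight. Keep a point if it is $(m,r_0)$-separated from those already kept. Every $x_\omega$ is then $(m,r_0)$-close to a kept point of at least the same weight.

Subdivide the domains of the maps in (T3) into cubes of side $\rho$. The image of each such cube contains $x_\omega$ for boundedly many $\omega$. So a kept point accounts for at most $ce^{\eta'm}\rho^{-n}$ indices. By (T4),
$$\sum_\omega\theta_\omega\le c\exp m\Big(\frac{\mathcal P(\alpha)}{1-\alpha}+2\eta'+\frac{2nL}{u}\Big).$$
Choose $\eta'$ small and $u$ large. ∎

### E. Proof of Lemma 3

We first fix a horizon $N$ and construct covers $\mathcal C_0,\dots,\mathcal C_N$ of $X$, with bounds that do not depend on $N$. Their members are called *cells*.

**Parameters.** Fix a large integer $p$. After enlarging $\delta$ by a factor of at most two, which multiplies $\Theta'$ by at most $2^n$, there is an integer $b_0\ge D_0$ such that
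$$B=b_0^{\,p^{p+1}}\quad\text{satisfies}\quad B^p=\delta^{-\alpha}.$$
Put
$$b_k=b_0^{\,p^k},\qquad l_k=p^{\,p+1-k},\qquad s_k=\delta B^{\beta k}.$$
For $1\le k\le p$ we have $b_k^{l_k}=B$ and $b_k\le B^{1/p}$. Since $1+\beta=1/\alpha$, we also have $s_k\le B^{-k}$, with equality at $k=p$. Multiplicative constants may depend on $p$. They are absorbed into factors $b_k^{1/p}$ by taking $\delta$ small.

**Invariants.** There are $p$ stages. After stage $k$, each cell is assigned a cube of side $B^{-k}$ that contains it. For $t<N$, each $S\in\mathcal C_t$ carries a finite list of compact *pieces* $P$, with weights $\theta_P$, that cover $\Gamma|_S$. Each piece lies in $S\times A_P$ for a designated cell $A_P\in\mathcal C_{t+1}$. Cells and pieces have complexity $b_k^{O(1)}$. Summing over the pieces of $S$, we require
$$\sum_P\theta_P\le\Theta B^{O(k/p)}, \tag{6}$$
$$\sum_P\theta_P^{-\beta}\,\mathcal N_{s_k}(P|_Q)\le c\,\Theta'B^{\beta n+O(k/p)}\quad\text{for every cube $Q$ of side }s_{k+1}. \tag{7}$$
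For $k=0$, take $\mathcal C_t=\{X\}$ and the pieces $\Gamma_\omega$. Then (6) and (7) follow from (4).

We now carry out stage $k\ge1$, writing $s=s_k$ and $b=b_k$.

**Step 1: split the pieces by dimension.** Apply Lemma 6 to each piece $P$, with $s'=s_{k-1}$. Call the nonempty sets $P_j$ *parts*. A part $R=P_j$ inherits the weight $\theta_R=\theta_P$ and the cell $A_R=A_P$. It has the index $j_R=j$ and the *core* $Y_R=Y_j$. Parts and cores have complexity $b_{k-1}^{O(1)}=b^{O(1/p)}$.

Let $Q$ be a cube of side $s$, and let $5Q$ be the concentric cube of side $5s$. Take a maximal subset of $R|_Q$ whose points are more than $5s$ apart, and apply Lemma 6 at each of them. This gives
$$\mathcal N_s(R|_Q)\le cB^{-\beta j_R}\,\mathcal N_{s_{k-1}}(P|_{5Q}).$$
Together with (7) for stage $k-1$, it yields
$$\sum_R\theta_R^{-\beta}B^{\beta j_R}\,\mathcal N_s(R|_Q)\le c\,\Theta'B^{\beta n+O((k-1)/p)}, \tag{8}$$
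where the sum is over the parts of one cell.

**Step 2: subdivide the cells.** Below each cell we grow a tree of depth $l_k$. Each node $U$ has an enclosing cube and a set $I$ of *active* coordinates. At the root all $n$ coordinates are active.

Suppose $q=|I|\ge1$. Choose $r$ with $b^q\le2^r<2b^q$, and an admissible $\mathbf f$ on $\mathbb R^I$ as specified in Step 3. The product $f_U=f_1\cdots f_r$ has degree at most $cb$. Let $Z$ be its zero set, and let $Z_i$, $i\in I$, be the sets of Lemma 5. Space is covered by two kinds of *blocks*:

- *Sign blocks* $\{x:x_I\in O_\sigma,\ \operatorname{dist}(x_I,Z)\ge2s\}$, which keep the active set $I$.
- *Wall blocks* $\{x:\operatorname{dist}(x_I,Z_i)\le2s\}$, whose active set is $I\setminus\{i\}$.

If $q=0$, the whole space is the only block. The children of $U$ are the nonempty intersections of $U$ with one block and one of the $b^n$ equal subcubes of its enclosing cube. All these subcubes have side at least $B^{-k}\ge s$.

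The leaves are the new cells. Whatever polynomials are chosen, they have two properties.

*(a) A cube of side $s$ meets at most $c$ leaves of any one tree.* Indeed, at each node it meets at most one sign block, $n$ wall blocks and $3^n$ subcubes.

*(b) If a leaf $S'$ has $q$ active coordinates and $Q'$ is a cube of side $s_{k+1}$, then*
$$\mathcal N_s(S'\cap Q')\le B^{\beta q+O(1/p)}. \tag{9}$$
Indeed, there are at most $cB^{\beta q}$ choices for the active coordinates at resolution $s$. Restore the other coordinates in the reverse of the order in which they became inactive. By Lemma 5, each has $b^{O(1)}$ choices.

**Step 3: choose the polynomials.** Let $U$ be a node of depth $l$ below $S\in\mathcal C_t$. Its *load* is
$$\Lambda(U)=\sum_R\theta_R\,b^{-j_Rl}\ \#\{V: R\cap(U\times V)\ne\emptyset\}.$$
Here $R$ runs over the parts of $S$, and $V$ runs over the nodes of depth $l$ below $A_R$. The load is zero for $t=N$.

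We complete one depth before starting the next. Within a depth we treat $t=N,N-1,\dots,0$ in this order. So when $U$ is subdivided, the children $V'$ of all these nodes $V$ are already fixed.

For each pair $(R,V')$ with $R\cap(U\times V')\ne\emptyset$, let
$$E(R,V')=\big\{x_I:\ (x,y)\in Y_R\text{ is within $s$ of }R\cap(U\times V')\big\},$$
and give this set the weight $\theta_Rb^{-j_R(l+1)}$.

*Claim.* Fix $R$ and $V$. For every admissible $\mathbf f$, at most $b^{\,j_R+O(1/p)}$ pairs $(\sigma,V')$, with $V'$ a child of $V$, satisfy $E(R,V')\cap O_\sigma\ne\emptyset$.

To prove this, choose for each such pair a witness $(x,y)\in Y_R$ with $x_I\in O_\sigma$ and $\operatorname{dist}(y,V')\le s$. Take a grid with the mesh of the subcubes of $V$, translated so that its hyperplanes miss all the points $y$. Let $\varphi(y)$ be the product of the $O(b)$ affine functions that define those hyperplanes near the enclosing cube of $V$.

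Suppose $V'$ comes from a sign block. Then $y$ has the sign pattern of that block, because $y$ is within $s$ of it. Consider the component of
$$\{f_U(x)\,f_V(y)\,\varphi(y)\ne0\}$$
that contains the witness. It determines $\sigma$ and the block of $V'$. It also determines the subcube of $V'$ up to boundedly many choices, since subcubes have side at least $s$. The polynomial has degree at most $cb$, so by (T2) the core $Y_R$ meets at most $b^{\,j_R+O(1/p)}$ components.

The node $V$ has at most $n$ other blocks. For each of them, use the same argument without the factor $f_V$. This proves the claim.

Omitting $f_U$ in this argument shows that at most $b^{\,j_R+O(1/p)}$ children $V'$ of $V$ satisfy $R\cap(U\times V')\neq\emptyset$. Hence every child $U'$ of $U$ satisfies
$$\Lambda(U')\le b^{O(1/p)}\Lambda(U). \tag{10}$$

By the claim, Lemma 4 applies to the sets $E(R,V')$ with $W=b^{O(1/p)}\Lambda(U)$. Choose $\mathbf f$ as in that lemma. Let $U'$ lie in the sign block of $\sigma$, and suppose $R\cap(U'\times V')\ne\emptyset$. A point of this intersection is within $s$ of $Y_R$, and moving by $s$ does not cross $Z$. So $E(R,V')$ meets $O_\sigma$. Therefore
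$$\Lambda(U')\le b^{-q+O(1/p)}\Lambda(U)\quad\text{for children in sign blocks}. \tag{11}$$

A path from a root $S$ to a leaf $S'$ uses at most $n$ wall blocks, and the number of active coordinates never increases along it. If $S'$ has $q$ active coordinates, then (10) and (11) give
$$\Lambda(S')\le b^{n^2}B^{-q+O(1/p)}\Lambda(S)=B^{-q+O(1/p)}\Lambda(S). \tag{12}$$

**Step 4: restore the invariants.** Let $S'$ be a leaf below $S$ with $q$ active coordinates. Its pieces are the nonempty sets
$$P'=R\cap(S'\times A'),\qquad\text{with weights}\quad\theta_{P'}=\theta_RB^{\,q-j_R},$$
where $R$ is a part of $S$ and $A'$ is a leaf below $A_R$. They cover $\Gamma|_{S'}$.

Each new cell or piece is obtained from a set of complexity $b^{O(1/p)}$ by intersecting it with boundedly many sets of complexity $b^{O(1)}$. So its complexity is $b^{O(1)}$, whatever the values of $t$ and $N$.

We have $\sum_{P'}\theta_{P'}=B^q\Lambda(S')$ and $\Lambda(S)\le(2n+1)\sum_P\theta_P$. Thus (12) gives (6).

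For a cube $Q$ of side $s$, property (a) and (8) give
$$\sum_{P'}\theta_{P'}^{-\beta}\,\mathcal N_s(P'|_Q)\le cB^{-\beta q}\sum_R\theta_R^{-\beta}B^{\beta j_R}\,\mathcal N_s(R|_Q)\le cB^{-\beta q}\,\Theta'B^{\beta n+O((k-1)/p)}.$$
Summing over the cubes counted in (9) gives (7). This completes stage $k$.

**Step 5: count the successors.** After stage $p$, each cell $S$ lies in a cube of side $B^{-p}=\delta^\alpha\le s_{p+1}$. Its pieces are nonempty, so (7) bounds $\sum_P\theta_P^{-\beta}$. Since $\alpha\beta=1-\alpha$, Hölder's inequality bounds the number of pieces of $S$ by
$$\sum_P\theta_P^{1-\alpha}\big(\theta_P^{-\beta}\big)^\alpha\le\Big(\sum_P\theta_P\Big)^{1-\alpha}\Big(\sum_P\theta_P^{-\beta}\Big)^\alpha\le B^{O(1)}\,\Theta^{1-\alpha}\,\Theta'^{\,\alpha}.$$
Now $B^{O(1)}=\delta^{-O(1/p)}$. Choose $p$ large and return to the original $\delta$. Each $S\in\mathcal C_t$ has diameter at most $2\delta^\alpha$. For $t<N$, the set $\Gamma(S)$ is covered by at most $\nu=\delta^{-\eta}\Theta^{1-\alpha}\Theta'^{\,\alpha}$ cells of $\mathcal C_{t+1}$.

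**Step 6: remove the horizon.** Let $\mathcal W_0$ consist of the subsets of $X_0$ of diameter at most $2\delta^\alpha$. Let $\mathcal W_{i+1}$ consist of those $S\in\mathcal W_0$ for which $\Gamma(S)\cap X_0$ is covered by at most $\nu$ members of $\mathcal W_i$. These finite families decrease, and each is closed under taking subsets.

By backward induction on $t$, we have $S\cap X_0\in\mathcal W_{N-t}$ for all $S\in\mathcal C_t$. Hence every $\mathcal W_N$ contains all singletons. The sequence is eventually constant, and its limit is the required family $\mathcal W$. ∎

### F. Proof of Theorem 1

The function $\mathcal P$ is continuous, so we can choose $\alpha<\alpha'<1$ and $C'$ with $\mathcal P(\alpha')<C'<C$. Choose $\kappa<1/(3L)$ so small that
$$(1-2L\kappa)(\alpha'-2L\kappa)>\alpha,$$
and put $\delta=M^{1-2L\kappa}$.

Let $X_0$ be a finite $M$-dense subset of $K_0$. Apply Lemmas 2 and 3 with exponent $\alpha'$ and a small $\eta$. The covers in property 3 then have at most
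$$c\exp m\big(\mathcal P(\alpha')+\eta+\eta/\kappa\big)$$
members. For small $\eta$ and $M$, this is at most $e^{C'm}/8$.

For small $M$, the state lies in $K_0$ at all times $k\ge1$. For $i\ge1$, let $\xi_i\in X_0$ be within $M$ of $x(im)$. Then
$$|\xi_{i+1}-F^m(\xi_i)|\le cMe^{Lm}\le\delta,$$
so $(\xi_i,\xi_{i+1})\in\Gamma$. Starting from $S_1=\{\xi_1\}$, the sensor can therefore always select $S_{i+1}\ni\xi_{i+1}$ as described in Section III.

The sensor queues a binary description of $\xi_1$, followed by the indices of the sets $S_i$ as they are produced. By Lemma 1(a), each block of $m$ steps carries at least one more bit than an index needs. The initial backlog therefore clears after a fixed number of blocks. From then on, the controller knows $S_i$ by time $(i+1)m$.

For $(i+1)m\le k<(i+2)m$, let $\hat x(k)$ be the image under $F^{k-im}$ of any point of $S_i$. Then
$$|z(k)|\le ce^{2Lm}\delta^{\alpha'}\le c\,\delta^{\alpha'-2L\kappa}\le M^\alpha$$
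for small $M$. ∎

### G. Proof of Theorem 2

Use the delays of Lemma 1(b), and consider a policy with $|z(k)|\le J$ for $k\ge k_0$. Two trajectories that are more than $2J$ apart at some time $k\ge k_0$ must produce different records by that time.

(i) Choose $r_0>0$ such that the number of $(T,r_0)$-separated points in $K$ grows at an exponential rate greater than $C$. The first $k_0$ steps affect this number only by a bounded factor. There are at most $ce^{CT}$ records up to time $T$, so $J\ge r_0/2$.

(ii) Choose $\mu$ with $\chi_\mu>C$, and put $T=\lfloor\ell/(2L)\rfloor$. Some point $x$ in the support of $\mu$ has $\mathcal J_T(x)\ge e^{\chi_\mu T}$. This point lies in $F^s(K)$ for every $s$.

Take $s>k_0$ and an undisturbed trajectory that reaches $x$ at time $s$. Varying the disturbance in the last step gives trajectories with a common past that fill $\mathbb B(x,M)$. Hence $F^T(\mathbb B(x,M))$ is covered by $ce^{CT}$ balls of radius $J$.

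On $\mathbb B(x,M)$, the map $F^T$ differs from its linearization by at most $cM^2e^{2LT}\le cM$. Project on the expanding singular directions and compare volumes. This gives
$$\big(\max\{J,M\}/M\big)^n\ge c^{-1}e^{(\chi_\mu-C)T}.$$
Therefore $\alpha^*\le1-(\chi_\mu-C)/(2nL)<1$.

(iii) Put $\lambda=H-h$. Consider a pendulum under energy control, in the spirit of [26]:
$$\ddot\phi=\lambda^2\sin\phi-E\dot\phi,\qquad E=\tfrac12\dot\phi^2+\lambda^2(\cos\phi-1).$$
Here $\dot E=-E\dot\phi^2$, so $\{|E|\le\lambda^2\}$ is a trapping region. Its only invariant measure is the point mass at the upright equilibrium, whose exponents are $\pm\lambda$.

If $h>0$, take the product of this system with a constant-roof suspension of a hyperbolic automorphism of the two-torus, with the roof chosen to give entropy $h$. Let $F$ be the time-one map, embedded as in Remark 1. Its topological entropy is $h$, and $\chi_\mu=h+\lambda=H$ for every $\mu$. Corollary 1 gives the upper bound on $J^*$.

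For the lower bound, call a pendulum state *ready* if
$$\phi\in[\pi-1,\pi]\pmod{2\pi},\qquad\dot\phi>0,\qquad0\le E\le\lambda M.$$
At such a state $\dot\phi\ge\lambda$. So a disturbance of size at most $M$ in the velocity can set $E$ to any value in $[0,\lambda M]$.

If $E=0$, the angle never reaches $2\pi$. If $E=\lambda M$, then $dE/d\phi=-E\dot\phi$ keeps $E\ge c^{-1}M$ until the angle reaches $3\pi$. The time needed for this is at most
$$\int_{\pi-1}^{3\pi}\frac{d\phi}{\sqrt{2c^{-1}M+4\lambda^2\sin^2(\phi/2)}}=\frac{\ell}{\lambda}+O(1).$$
By continuity, there is an integer $T=\ell/\lambda+O(1)$ such that every angle in $[3\pi-1,3\pi]$ can be reached after exactly $T$ steps. The resulting states are again ready.

Start so that the pendulum is ready at time $k_0$, and repeat this procedure. Every $T$ steps, each trajectory branches into at least $1/(cJ)$ distinguishable ones. If $J$ is below a fixed constant, the suspension independently supplies $e^{(h-o(1))t}$ distinguishable orbits over a time $t$. Comparing with the number of records as $t\to\infty$ gives
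$$h+\frac1T\ln\frac1{cJ}\le C.$$
Hence $J\ge c^{-1}M^{(C-h)/\lambda}$. ∎

### H. Proof of Theorem 3

Let $\varsigma$ be a smooth, odd, nondecreasing function with $\varsigma(y)=y$ on $[0,1]$, $\varsigma(y)\ge y$ on $[1,2]$, and $\varsigma(y)=2$ for $y\ge2$. Choose two more smooth functions:

- The function $a_0$ is even and takes values in $[0,e]$. It equals $0$ on $[-1,1]$ and $e$ outside $(-\frac32,\frac32)$.
- The function $a$ is nondecreasing. It equals $0$ for $v\le-\frac32$, $e^{1/4}$ on $[-1,1]$, and $e$ for $v\ge\frac32$.

On $K=[-3,3]^4$ define
$$F(u,v,y_+,y_-)=\Big(\varsigma(eu),\ \varsigma\big(a_0(u)v\big),\ \varsigma\big(a(v)y_+\big),\ \varsigma\big(a(-v)y_-\big)\Big).$$
First $u$ grows and saturates, and then $v$ does. Meanwhile $y_+$ and $y_-$ grow slowly. The sign of $v$ selects one of them to grow fast and resets the other.

(i) Let $\epsilon$ be a small multiple of $M^{1/2}$, and put $\Phi(G)=(\min\{G,1\}-\frac12)^+$.

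Consider a scalar recursion $y(k+1)=\varsigma(a_ky(k))+w(k)$ over at most $T$ steps. Suppose its gains $a_k$ lie in $[e^{1/4},e]$ and have product at most $ce^{G\ell}$. Suppose its initial value is known to within $cM$. Suppose all gains are known, except for one that is known to within $c\epsilon$. We claim that $cTe^{\Phi(G)\ell}$ sequences approximate its trajectories to within $c\epsilon$.

Specify the first step $k^*$ with $|a_ky(k)|>1$, or the last step if there is none. The recursion is linear before $k^*$. So $y(k^*)$ lies in a known interval of length $c(\min\{1,Me^{G\ell}\}+\epsilon)$. Specify it to within $\epsilon$. This determines the earlier values to within $c\epsilon$, because the recursion contracts backward in time. It also determines the later values, because $y$ saturates within boundedly many steps. The claim follows.

Now specify the first time $k_1\ge0$ with $|u|>1$ and the first time $k_2\ge1$ with $|v|>1$, both capped at $T$. Specify also the signs of $u$ and $v$ at those times. One step after these times, the respective coordinate is saturated. At times $1,\dots,k_1$ we have $|v|\le M$. Put
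$$t_1=k_1/\ell,\qquad t_2=(k_2-k_1)/\ell,\qquad t_3=(T-k_2)/\ell,\qquad t=t_1+t_2.$$

Apply the claim, starting no earlier than time 1, to the four coordinates in turn:

- to $u$ up to time $k_1$;
- to $v$ from time $k_1+1$ to time $k_2$;
- to the rejected coordinate up to time $k_2$;
- to the selected coordinate up to time $T$.

The resulting list has at most $cT^ce^{\Sigma\ell}$ members, where
$$\Sigma=\Phi(t_1)+\Phi(t_2)+\Phi(t/4)+\Phi(t/4+t_3).$$

The first three terms add up to at most $\min\{t/2,\ t/4+1/2\}$. This is at most $t/2$, and also at most $0.45\,t+0.1$. The last term is at most $(0.6(t/4+t_3)-0.1)^+$. Whether or not this bound vanishes, $\Sigma\le0.6(t+t_3)$. Hence $\Sigma\ell\le3T/5$.

(ii) Use the delays of Lemma 1(b), and keep the plant at the origin until after time $k_0$. Choose $\xi_1,\dots,\xi_5\in[\frac12,1]$. Apply one pulse that sets $(u,y_+,y_-)=M(\xi_1,\xi_2,\xi_3)$. After $\lceil\ell\rceil+3$ steps we have $u=2$.

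From this common trunk consider two branches. In one a second pulse sets $v=\xi_4M$, and in the other it sets $v=-\xi_5M$. Follow each branch for $3\ell/2+O(1)$ steps.

At suitable fixed times, $u$ and $v$ equal $\xi_1$ and $\xi_4$ (or $-\xi_5$) multiplied by known factors of order one. Near the end of the first branch, $y_+=\xi_2\Pi(\xi_4)$. Here $\Pi$ is bounded above and below and is Lipschitz, uniformly in $M$, because only boundedly many gains depend on $\xi_4$. The same holds for $y_-$, $\xi_3$ and $\xi_5$ in the second branch.

The estimates along the two branches therefore determine all five numbers $\xi_i$ to within $cJ$. By causality, the two branches have the same record on the trunk. By Lemma 1(b), the number of pairs of records is at most
$$c\,e^{C\ell}\big(e^{3C\ell/2}\big)^2=c\,e^{4C\ell}.$$
Thus $J^{-5}\le c\,e^{4C\ell}$, that is, $J\ge c'M^{4C/5}$. ∎
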